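\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\numberwithin{equation}{section}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\m}[1]{\mathcal{#1}}

\begin{document}
\title{Non-existence of a Pollaczek-type formula\\ for an alternating service queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The waiting times of a server who alternates between two service points satisfy $W_{n+1}=\max\{0,X_{n+1}-W_n\}$. This differs in one sign from Lindley's recursion, which is solved by Pollaczek's formula. We prove that the alternating recursion has no general solution of this kind. By a closed formula we mean a finite composition of smooth nonlinear functions, substitutions, extractions of simple roots, and tame linear operators on smooth functions of any number of variables, such as Fourier, Laplace and Cauchy integrals. Suppose that $\p[X\leqslant0]>0$ and that $X$ has on $[0,\infty)$ a smooth density, positive at zero and with integrable derivatives. Then no closed formula gives the stationary probability of not waiting, or the mean waiting time when it is finite, for all small smooth perturbations of this density. For the probability of not waiting at time $n$, formulas with a bounded number of variables and a bounded rate of loss of derivatives need nesting depth at least $(1-o(1))\log_3\log n$. For a stable light-tailed Lindley recursion, depth two suffices for every $n$.
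\end{abstract}

\section{Introduction}
A server attends to two service points in turn. While he works at one of them, the next customer at the other is being prepared, and if this preparation is unfinished when he returns, he waits. With $A_n$ the service time and $B_n$ the preparation time of customer $n$, his waiting times satisfy
\begin{equation}\label{rec}
W_{n+1}=\max\{0,X_{n+1}-W_n\},\qquad X_{n+1}=B_{n+1}-A_n,
\end{equation}
where the $X_n$ are i.i.d.\ copies of a random variable $X$. The model describes, among other things, a picker who operates two carousels \cite{park}. We take $W_1=0$, write $W$ for the limiting waiting time, and let $C=\inf\{n\geqslant1:W_{n+1}=0\}$ be the cycle length.

With a plus sign in front of $W_n$, \eqref{rec} becomes Lindley's recursion. That recursion has one solution for all distributions, due to Pollaczek and Spitzer \cite{pollaczek,spitzer}: take the transform of $X$, then a logarithm, a contour integral and an exponential. Nothing comparable is known for \eqref{rec}. Explicit results require special preparation times, such as uniform \cite{park}, phase-type \cite{va05,vz} or polynomial ones \cite{va07}, or a tail that separates into finitely many products \cite{vlasiou}. Later work on random negative multipliers \cite{blmp} assumes a rational transform. Alsmeyer {\em et al.}\ \cite{abrs} obtain a general identity between the probabilities $\p[C>n]$, but it does not determine them.

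Vlasiou and Zwart \cite{vz} set out to compare the complexity of the two recursions. They showed that the time-dependent distribution of \eqref{rec} solves a generalised Wiener-Hopf equation in the sense of Noble \cite{noble}, and noted that such equations appear to have no general solution. They also found that for phase-type preparation times \eqref{rec} is the easier of the two models. This leaves open whether a general formula has been overlooked or does not exist.

We prove that it does not exist, within a class of formulas much wider than those used in queueing theory. A formula may contain multiple integrals of any dimension, integral transforms, arbitrary smooth special functions, and simple roots of equations, nested to any finite depth. Its intermediate results must be smooth and its linear operations must satisfy a standard estimate, see \eqref{tame}. It need only be correct for small smooth perturbations of one smooth density that is positive at zero. Theorem~\ref{th:stat} says that no such formula gives $\p[W=0]$ or $\e[W]$. This remains true for exponential service times, so there is no analogue of the Pollaczek-Khinchine formula either. Theorem~\ref{th:trans} is a time-dependent version: it bounds from below the depth and the number of variables of any such formula for $\p[W_{n+1}=0]$ or $\p[C>n]$.

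We know of no earlier impossibility result for \eqref{rec}. For the related matrix Wiener-Hopf problem, the lack of a general method is recorded in the survey \cite{kisil}, and Shanin and Doubravsky \cite{shanin} give criteria for one particular method to apply. The classical way to prove unsolvability is through the monodromy of an analytic function; see Khovanskii \cite{khov}. That obstruction disappears once general definite integrals are allowed, since complete elliptic integrals already have unsolvable monodromy.

Our argument comes instead from algebraic complexity. We differentiate a formula $d$ times with respect to the density and arrange the values of the derivative in a matrix, as in the method of Nisan and Wigderson \cite{nw}. For a closed formula this matrix is very close to one of small rank. The core of this step is due to Limaye, Srinivasan and Tavenas \cite{lst}, who used it to prove lower bounds for arithmetic circuits of bounded depth. The irrational block sizes, the induction over depth and the target matrix below are theirs. What we add is the passage from analytic formulas to their rank measure, and an exact embedding of the target matrix in the derivatives of \eqref{rec}. The embedding nests a non-commutation along a tree, an idea familiar from Barrington's theorem \cite{barrington}. No result of complexity theory is assumed.

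Section~\ref{s:formulas} defines closed formulas and states the results. Section~\ref{s:rank} proves the rank bound, and Section~\ref{s:queue} shows that the alternating queue violates it. In Section~\ref{s:lindley} we check that Pollaczek's solution belongs to our class, and locate the point where the sign matters.

\section{Closed formulas for the waiting time}\label{s:formulas}

\subsection{The integral equation}
Throughout, smooth means $C^\infty$, and we make the following assumption.
\begin{itemize}
\item[(A)] We have $\p[X\leqslant0]>0$. On $(0,\infty)$ the law of $X$ has a density $f$ that is smooth on $[0,\infty)$, has integrable derivatives of all orders, and satisfies $f(0)>0$. In statements about $\e[W]$ we also assume $\e[\max\{X,0\}]<\infty$.
\end{itemize}
For example, (A) holds for exponential preparation times and any service time that is not identically zero.

Fix any $\varepsilon>0$ such that $f>0$ on $[0,\varepsilon]$. Let $\m E$ be the space of smooth functions $h$ on $\R$ with support in $[0,\varepsilon]$ and $\int h=0$. For small $h\in\m E$, adding $h(x)\,dx$ to the law of $X$ gives another probability law. We regard each performance measure as a function $Q(h)$.

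For an integrable function $g$, define the operator
\[
(K_g\psi)(w)=\int_0^\infty g(w+w')\psi(w')\,dw',\qquad w\geqslant0 .
\]
The kernel of $K=K_{f+h}$ is the transition density of \eqref{rec} from $w$ to $w'>0$. Its norm is at most $\p[X>0]<1$, both on bounded and on integrable functions. Let $G_n$ and $G$ be the distribution functions of $W_n$ and $W$. Then \eqref{rec} gives $G_{n+1}=1-KG_n$, so that
\begin{equation}\label{inteq}
G_{n+1}=\sum_{j=0}^n(-K)^j1,\qquad G=(I+K)^{-1}1,\qquad \p[C>n]=(K^n1)(0).
\end{equation}
The generalised Wiener-Hopf equation of \cite{vz} is the corresponding equation for $\sum_nr^nG_{n+1}$.

\subsection{The class of formulas}
A {\em box} is a product of finitely many compact intervals; a single point is a box of dimension zero. The intermediate results of a formula are smooth vector-valued functions on boxes. Complex values count as pairs of real ones. Contours are parametrised by intervals, and lines are made compact by a substitution such as $x=\tan\theta$. Let $\|U\|_j$ be the largest absolute value of a derivative of $U$ of order at most $j$. We view $\m E$ as a space of functions on the box $[0,\varepsilon]$. Formulas consist of two kinds of steps.

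A {\em linear step} is a linear map $T$, from a closed subspace of the smooth functions on one box to the smooth functions on another, such that
\begin{equation}\label{tame}
\|TU\|_j\leqslant c_j\|U\|_{\lambda j+j_0}\qquad\text{for all }j\geqslant0,
\end{equation}
for some constants $c_j$ and integers $\lambda\geqslant1$, $j_0\geqslant0$. We call such a map {\em tame}, and $\lambda$ its {\em slope}. Slope one is the tameness of Hamilton \cite{hamilton}. Examples are differentiation, definite and indefinite integration against smooth kernels, smooth changes of variables, and the application of a fixed distribution. Further examples are the Cauchy projections on a circle or line, and the Fourier transform and its inverse on rapidly decreasing functions.

A {\em nonlinear step} $S$ maps a function $U$ on a box $\Omega$ to the function $V$ on a box $\Omega'$ determined by
\begin{equation}\label{nonlin}
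\Theta\bigl(z,V(z),U(\zeta(z,V(z)))\bigr)=0,\qquad z\in\Omega'.
\end{equation}
The maps $\Theta$ and $\zeta$ are fixed and smooth near the arguments that occur for $h=0$, and $\zeta$ takes values in $\Omega$. For $h=0$ a smooth solution is specified, at which the Jacobian of the left-hand side with respect to $V(z)$ is invertible for every $z$. For small $h$, $V$ is the nearby solution given by the implicit function theorem.

The simplest case of \eqref{nonlin} is $V(z)=F(z,U(z))$ with $F$ smooth. This covers products, quotients, exponentials, logarithms and special functions. The general case also covers finding a simple root of an equation, as in the $\mathrm{G/M/1}$ queue, and substituting one intermediate result into another.

\begin{definition}
A {\em closed formula} for $Q$ is an identity
\[
Q(h)=T_\Delta\circ S_\Delta\circ T_{\Delta-1}\circ\dots\circ S_1\circ T_0\,(h),
\]
with linear steps $T_\ell$ and nonlinear steps $S_\ell$, that holds for all $h$ in some neighbourhood of $0$ in $\m E$ in the $C^\infty$ topology. Its {\em depth} is $\Delta$. Its {\em dimension} $q$ is the largest dimension of its boxes, and its {\em slope} $\lambda$ is the largest slope of its linear steps.
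\end{definition}

Any finite expression built from the two kinds of steps can be put in this form, by adding dummy variables and carrying earlier results along as extra components. The same layered form is used for neural operators \cite{kovachki}. The steps may depend in any way on the unperturbed law of $X$, and there is no bound on the number of components.

\subsection{The results}
\begin{theorem}\label{th:stat}
Under {\rm(A)}, neither $\p[W=0]$ nor $\e[W]$ has a closed formula.
\end{theorem}

For fixed $n$, \eqref{inteq} expresses the time-dependent probabilities through $n$-fold integrals. The next theorem shows that the growth with $n$ cannot be avoided.

\begin{theorem}\label{th:trans}
Assume {\rm(A)}, and let $n\geqslant3$ and $m=\lfloor\log_3n\rfloor$. If $\p[W_{n+1}=0]$ or $\p[C>n]$ has a closed formula of depth $\Delta$, dimension $q$ and slope $\lambda$, then
\begin{equation}\label{main}
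3^{\,m/3^{\Delta}}\leqslant4+48\,\Delta\,q\,\lambda^\Delta(m+1).
\end{equation}
In particular, if $q$ and $\lambda$ stay bounded as $n\to\infty$, then $\Delta\geqslant(1-o(1))\log_3\log n$. If $\Delta$ and $\lambda$ stay bounded, then $q$ grows at least as a positive power of $n$.
\end{theorem}

Both theorems are proved in Section~\ref{s:queue}. We first note what Theorem~\ref{th:stat} says about the equation of \cite{vz} and about exponential service times.

\begin{corollary}
{\rm(i)} Under {\rm(A)}, $\sum_{n\geqslant0}r^n\p[W_{n+1}=0]$ has no closed formula, for any fixed $r\in(0,1)$.

{\rm(ii)} Let $A$ be exponential with rate $\mu$ and independent of $B$. Let $B$ have a finite mean and a density $f_B$ that is smooth on $[0,\infty)$, has integrable derivatives, and is positive on $[0,\varepsilon]$. Then neither $\p[W=0]$ nor $\e[W]$ has a closed formula as a function of the perturbation $h_B\in\m E$ of $f_B$.
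\end{corollary}
\begin{proof}
(i) By \eqref{inteq}, $(1-r)\sum_nr^nG_{n+1}=(I+rK)^{-1}1$. This is the stationary distribution function of the model in which $X$ is replaced by $-1$ with probability $1-r$. That model satisfies (A), and its perturbation is $rh$.

(ii) The density $f(x)=\e[f_B(x+A)]$ satisfies (A). The map $h\mapsto h_B=h-h'/\mu$ is a linear step from $\m E$ to $\m E$, and $\e[h_B(x+A)]=h(x)$ for all $x$. A closed formula in $h_B$ would therefore give one in $h$.
\end{proof}

\section{A rank bound for closed formulas}\label{s:rank}
Fix $m\geqslant1$, put $d=3^m$ and $[d]=\{1,\dots,d\}$, and let
\[
\beta=8^k,\qquad N=\beta^{2m+2},
\]
where the integer $k$ tends to infinity. Constants in $O(\cdot)$ may depend on $d$, on the formula and on orders of differentiation or approximation. They never depend on $k$, on the strings $\xi_i$ introduced below, or on the point at which a function is evaluated.

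\subsection{Relative rank}
We follow \cite{lst}. Put $\alpha_i=1$ if $\alpha_1+\dots+\alpha_{i-1}\leqslant0$, and $\alpha_i=-\sqrt2$ otherwise. All partial sums of the $\alpha_i$ lie in $[-\sqrt2,1]$. Let $\xi_i$ range over the binary strings of length $k_i=\lfloor|\alpha_i|k\rfloor$.

For a non-empty set $J\subseteq[d]$, a {\em $J$-array} is a real function $Z$ of $(\xi_i)_{i\in J}$. We view it as a matrix, with rows indexed by the strings with $\alpha_i>0$ and columns by the others. Its relative rank is
\[
\rho(Z)=\operatorname{rank}(Z)\,2^{-\frac12\sum_{i\in J}k_i}.
\]
This is subadditive. It is multiplicative for products of arrays on disjoint sets, because these are Kronecker products. Moreover,
\begin{equation}\label{imbalance}
\rho(Z)\leqslant1\qquad\text{and}\qquad\rho(Z)=O\bigl(2^{-k/(4|J|)}\bigr).
\end{equation}
Indeed, the rank is at most the shorter side of the matrix. This gives the first bound, and also $\rho(Z)=O(2^{-k|\sum_J\alpha_i|/2})$. Finally, $|a-b\sqrt2|\geqslant1/(a+b\sqrt2)\geqslant1/(2|J|)$ for non-negative integers with $a+b=|J|$.

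We say that an array, depending on $k$, has {\em deficit} $e$ if for every $p$ it differs entrywise by $O(N^{-p})$ from an array of relative rank $O(2^{-ke})$. A linear combination of boundedly many arrays of deficit $e$, with bounded coefficients, has deficit $e$.

\subsection{The derivatives of a formula}
Write $D^dQ[h_1,\dots,h_d]$ for the derivative $\partial_{s_1}\cdots\partial_{s_d}Q(\sum_is_ih_i)$ at $s=0$.

\begin{lemma}\label{l:rank}
Suppose that $Q$ has a closed formula of depth $\Delta$, dimension $q$ and slope $\lambda$. Let $h_i(\xi_i)\in\m E$ satisfy $\|h_i(\xi_i)\|_j=O(N^{j+1})$ for every $j$. Then the array $D^dQ[h_1(\xi_1),\dots,h_d(\xi_d)]$ has deficit
\[
e=\tfrac14\,d^{\,3^{-\Delta}}-12\,\Delta\,q\,\lambda^\Delta(m+1).
\]
\end{lemma}

\begin{proof}
Put $U^0=T_0h$, $V^\ell=S_\ell(U^{\ell-1})$ and $U^\ell=T_\ell V^\ell$, with $h=\sum_is_ih_i(\xi_i)$. These functions depend smoothly on $s$ near $0$. A subscript $J$ denotes the derivative $\prod_{i\in J}\partial_{s_i}$ at $s=0$. It depends only on $(\xi_i)_{i\in J}$. All statements below are made component by component.

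Since $T_\ell$ is continuous and has a closed domain, $U^\ell_J=T_\ell V^\ell_J$. For a nonlinear step, differentiate \eqref{nonlin} and invert the Jacobian. By induction on $|J|$, $V^\ell_J(z)$ is a sum of boundedly many terms
\begin{equation}\label{chain}
c(z)\prod_{J'\in\m P}\bigl(\partial^{\nu(J')}U^{\ell-1}_{J'}\bigr)(\zeta_0(z)).
\end{equation}
Here $\m P$ is a partition of $J$ into non-empty sets, the multi-indices $\nu(J')$ are bounded, and $c$ and $\zeta_0$ are fixed smooth maps. From \eqref{tame}, \eqref{chain} and Leibniz's rule we obtain, by induction on $\ell$,
\begin{equation}\label{growth}
\|V^\ell_J\|_j=O\bigl(N^{\lambda^\ell j+c_0}\bigr),\qquad\|U^\ell_J\|_j=O\bigl(N^{\lambda^{\ell+1}j+c_0}\bigr),
\end{equation}
where $c_0$ depends on neither $j$ nor $k$.

Let $M=N^{2\lambda^\Delta}$ and $e_0=12q\lambda^\Delta(m+1)$, so that $M^q=2^{ke_0}$. We claim that for every fixed multi-index $\nu$, uniformly in $z$,
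\begin{equation}\label{claim}
\partial^\nu U^\ell_J(z)\quad\text{has deficit}\quad\tfrac14|J|^{3^{-\ell}}-\ell e_0 .
\end{equation}
The lemma is the case $\ell=\Delta$, $J=[d]$. For $\ell=0$ the array vanishes if $|J|\geqslant2$, and \eqref{imbalance} applies if $|J|=1$. Now assume \eqref{claim} for $\ell-1$.

{\em The nonlinear step.} Consider a term \eqref{chain}. Suppose that some $J'\in\m P$ has $|J'|\geqslant|J|^{1/3}$. We replace that factor by an approximation of small rank. The other factors have relative rank at most one, and by \eqref{growth} their entries are bounded by a fixed power of $N$. Hence the term has deficit
\begin{equation}\label{mid}
\tfrac14|J|^{3^{-\ell}}-(\ell-1)e_0 .
\end{equation}
If there is no such $J'$, then there are at least $|J|^{2/3}$ factors. By \eqref{imbalance}, each has relative rank $O(2^{-k|J|^{-1/3}/4})$. The term then has deficit $\frac14|J|^{1/3}$, which is at least \eqref{mid}. Thus $V^\ell_J(z)$ has deficit \eqref{mid}, uniformly in $z$.

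{\em The linear step.} Let $\Gamma$ be the grid obtained by dividing each side of the box of $V^\ell$ into $M$ equal parts. For fixed $j>j_1$ and large $M$, every smooth $V$ satisfies
\begin{equation}\label{sampling}
\|V\|_{j_1}\leqslant c\,M^{j_1}\max_\Gamma|V|+c\,M^{j_1-j}\|V\|_j ,
\end{equation}
with $c$ independent of $M$ and $V$. To see this, take a sub-box with $j$ grid steps in each direction. On it, write $V$ as its Taylor polynomial of degree $j-1$ plus a remainder. The derivatives of order $i\leqslant j$ of the remainder are $O(M^{i-j}\|V\|_j)$. Those of the polynomial are at most $O(M^i)$ times its maximum on the grid points of the sub-box, by scaling and the equivalence of norms in finite dimension. This proves \eqref{sampling}.

By \eqref{tame}, the functional $V\mapsto\partial^\nu(T_\ell V)(z)$ is bounded by a constant times $\|V\|_{j_1}$ for some $j_1$, uniformly in $z$. By the Hahn-Banach theorem, a functional bounded by a sum of two seminorms is a sum of two functionals, each bounded by one of them. Hence \eqref{sampling} yields
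\[
\partial^\nu(T_\ell V)(z)=\sum_{z'\in\Gamma}c_{z'}\cdot V(z')+O\bigl(M^{j_1-j}\|V\|_j\bigr),\qquad\sum_{z'\in\Gamma}|c_{z'}|=O(M^{j_1}),
\]
with coefficients $c_{z'}$ that do not depend on $V$.

Take $V=V^\ell_J$. By \eqref{growth} the remainder is $O(M^{j_1}N^{c_0-j})$, which is $O(N^{-p})$ if $j$ is large enough. Next replace each array $V^\ell_J(z')$ by an approximation of small rank with error $O(N^{-p}M^{-j_1})$. Since $\Gamma$ has $O(2^{ke_0})$ points, summation lowers the deficit \eqref{mid} by at most $e_0$. This proves \eqref{claim}.
\end{proof}

\section{Large rank in the alternating queue}\label{s:queue}
In this section $Q$ is one of $\p[W=0]$, $\e[W]$, $\p[W_{n+1}=0]$ and $\p[C>n]$, with $n\geqslant d$ in the last two cases. We first isolate a singular part of $D^dQ$, which counts orderings of $d$ numbers. We then use this count to test many equations at once.

\subsection{The derivatives of the waiting-time distribution}
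For $x\in\R^d$ put
\[
y_i=(-1)^{i+1}x_i,\qquad y(P)=\sum_{i\in P}y_i,\qquad t=y([d]).
\]
Let $\m L$ be the set of non-zero linear forms with coefficients in $\{0,\pm1\}$, other than $t$ and $-t$. A {\em cell} is a connected component of the set where no form in $\m L$ vanishes.

For a permutation $\sigma$ of $[d]$, call $P_j=\{\sigma(1),\dots,\sigma(j)\}$ its $j$-th prefix. We say that $\sigma$ is {\em parity-preserving} if $\sigma(j)\equiv j\pmod2$ for all $j$. Let $\chi(x)$ be the number of parity-preserving $\sigma$ such that
\begin{equation}\label{zigzag}
(-1)^{j+1}y(P_j)>0,\qquad j=1,\dots,d-1 .
\end{equation}
Condition \eqref{zigzag} says that \eqref{rec}, started at zero and driven by $x_{\sigma(1)},x_{\sigma(2)},\dots$, stays positive for $d-1$ steps. The function $\chi$ is constant on each cell.

Fix smooth probability densities $b$ and $b^*$ with compact support in $(-1,1)$ and $(0,\varepsilon)$ respectively, and let $b_N(s)=2dN\,b(2dNs)$. For large $k$ and $1/N\leqslant|s|\leqslant\varepsilon/2$, define $h_s\in\m E$ by
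\[
h_s=b_N(\cdot-s)-b^*\quad\text{if }s>0,\qquad h_s=0\quad\text{if }s<0.
\]
Then $\|h_s\|_j=O(N^{j+1})$. Let $\omega$ be a random vector in $\R^d$ with independent coordinates of density $b_N$. Note that
\begin{equation}\label{omega}
|L(\omega)|\leqslant1/(2N)\qquad\text{for all }L\in\m L\cup\{t\}.
\end{equation}

\begin{lemma}\label{l:kernel}
There is a function $\Psi$ on $(-\varepsilon,\varepsilon)^d$, independent of $k$, such that
\[
D^dQ[h_{x_1},\dots,h_{x_d}]=\e[\Psi(x+\omega)]
\]
whenever the $h_{x_i}$ are defined, and such that on every cell
\begin{equation}\label{split}
\Psi(x)=\Psi_0(x)+\chi(x)\,\phi(t)\,\ind\{t>0\}.
\end{equation}
Here $\Psi_0$ agrees on each cell with a smooth function on $\R^d$, and $\phi$ is a smooth function on $\R$ with $(\phi(0),\phi'(0))\ne(0,0)$.
\end{lemma}

\begin{proof}
In this proof $K$, $G$ and $G_n$ refer to $h=0$. By (A), the map $w\mapsto f(w+\cdot)$ is smooth with values in both $L^1$ and $L^\infty$. Hence the operators $K^j$, $j\geqslant1$, have smooth kernels. So does $R-I=-K+KRK$, where $R=(I+K)^{-1}$. The functions $G$, $G_n$ and $K^j1$ are smooth as well.

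Differentiating \eqref{inteq} gives
\[
D^dG[h_1,\dots,h_d]=(-1)^d\sum_\sigma RK_{h_{\sigma(1)}}RK_{h_{\sigma(2)}}\cdots RK_{h_{\sigma(d)}}G .
\]
This also holds in $L^1$. For $\e[W]=\int(1-G)$ we use in addition that $\int R\psi=\int G\psi$, since the kernel of $K$ is symmetric. The other two quantities are polynomials in $K$. In all four cases, $D^dQ[h_1,\dots,h_d]$ is therefore a finite sum of expressions
\begin{equation}\label{terms}
\pm\sum_\sigma\bigl\langle\pi,\;K_{h_{\sigma(1)}}R_1K_{h_{\sigma(2)}}\cdots R_{d-1}K_{h_{\sigma(d)}}\,g\bigr\rangle .
\end{equation}
Here $g$ is smooth, $\pi$ is either the point mass $\delta_0$ or a smooth density, and each $R_i$ is either the identity or an operator with a smooth kernel. Only arguments in $[0,\varepsilon]$ occur.

Call an expression {\em direct} if all its $R_i$ are the identity. For $\p[W=0]$, $\p[W_{n+1}=0]$ and $\p[C>n]$, the direct expressions with $\pi=\delta_0$ add up to a single one. It has $g=G$, $g=G_{n-d+1}$ and $g=K^{n-d}1$ respectively, and $g(0)>0$ by (A). For $\e[W]$ there is only one direct expression, and it has $\pi=g=G$.

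Put $(E_s\psi)(w)=\psi(s-w)\ind\{w<s\}$, so that $K_h=\int h(s)E_s\,ds$. Define $\Psi(x)$ by replacing each $K_{h_i}$ in \eqref{terms} by $\ind\{x_i>0\}(E_{x_i}-K_{b^*})$. The first assertion then follows from Fubini's theorem.

Now expand $\Psi$. The factors $\ind\{x_i>0\}$ are constant on each cell, and $K_{b^*}$ has a smooth kernel. Thus each term consists of runs of consecutive operators $E_{x_i}$, separated by smooth kernels. Consider a run $E_{s_1}\cdots E_{s_l}$, and put $Y_0=0$ and $Y_j=s_1-s_2+\dots\pm s_j$. Entered at $w>0$, the run contributes exactly when
\begin{equation}\label{interval}
\max_{j\text{ even}}Y_j<w<\min_{j\text{ odd}}Y_j ,
\end{equation}
and it then passes on the argument $(-1)^{l+1}(Y_l-w)$. Entered at $w=0$, it contributes exactly when $(-1)^{j+1}Y_j>0$ for all $j\geqslant1$.

Suppose that all differences $Y_i-Y_j$, $i\ne j$, within each run of a term belong to $\m L$. On a cell they have constant signs. The term is then zero, or the integral of a smooth function over a product of intervals whose endpoints are linear in $x$. After extending the kernels smoothly, we see that it agrees on the cell with a smooth function on $\R^d$.

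The only remaining terms have a single run of length $d$ with $Y_d=\pm t$. Since $d$ is odd, the coefficients of $x_1,\dots,x_d$ add up to one in both $Y_d$ and $t$. So $Y_d=t$, the permutation $\sigma$ is parity-preserving, and $Y_j=y(P_j)$. These terms come from direct expressions, and in them the factors $\ind\{x_i>0\}$ are redundant.

On a cell that does not meet $\{t=0\}$, the sign of $t$ is constant too. There both these terms and the last term of \eqref{split} agree with smooth functions, and nothing remains to be proved. On a cell that meets $\{t=0\}$, the form $Y_j-Y_d$ has the sign of $Y_j$ for $0<j<d$. If \eqref{zigzag} fails on this cell, the term vanishes; in particular, the interval \eqref{interval} is empty. If \eqref{zigzag} holds, then \eqref{interval} reads $0<w<t$, and the term equals
\[
\pm g(t)\,\ind\{t>0\}\qquad\text{or}\qquad\pm\int_0^t\pi(w)g(t-w)\,dw\;\ind\{t>0\},
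\]
according as $\pi$ is $\delta_0$ or a density. These expressions do not depend on $\sigma$. Let $\phi(t)$ be their sum over the direct expressions for $t>0$, extended smoothly to $\R$. This gives \eqref{split}. For the three probabilities $\phi(0)=\pm g(0)\ne0$, and for the mean $\phi'(0)=\pm G(0)^2\ne0$.
\end{proof}

\subsection{The number of orderings}\label{ss:order}
We build a binary tree whose nodes are intervals of $[d]$, with root $[d]$. A node $v$ of length $3^j$ or $2\cdot3^{j-1}$, $j\geqslant1$, has two children. The child $v'$ consists of the first $3^{j-1}$ elements of $v$, and $v''$ consists of the rest. Thus $v'$ always has odd length. The leaves are the singletons. Let $\m N$ be the set of the $d-1$ internal nodes. The root has level one, and the level $\ell(v)$ increases by one from parent to child. All levels are at most $2m+1$.

For $v\in\m N$ put $t_v=y(v')$. Since $y(v'')=y(v)-t_v$, the sum $y(u)$ over any node $u$ is an integer combination of $t$ and of the $t_v$ for proper ancestors $v$ of $u$. In particular, $t$ and $(t_v)_{v\in\m N}$ are coordinates on $\R^d$, and the forms in $\m L$ have integer coefficients in them.

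Fix numbers $\theta_v\in(0,1)$, $v\in\m N$, which together with $1$ are linearly independent over the rationals. Let $a=(a_{\ell i})$, $1\leqslant\ell\leqslant2m+1$, $i\in[d]$, be an integer matrix with $|a_{\ell i}|\leqslant4^k$. Write $a_\ell$ for its rows and $a_\ell(P)=\sum_{i\in P}a_{\ell i}$. We call $a$ {\em balanced} if
\[
a_\ell(u)=0\qquad\text{for every node $u$ and every }\ell\geqslant\ell(u).
\]
For $\eta\in\{\pm1\}^{\m N}$ and $|\tau|\leqslant2d$, define the point $x=x(a,\eta,\tau)$ through its $y$-coordinates by
\begin{equation}\label{point}
Ny=\sum_\ell\beta^\ell a_\ell+o,\qquad\text{where}\quad t(o)=\tau,\quad t_v(o)=\beta^{\ell(v)+1}\theta_v\eta_v .
\end{equation}
Then $x_i=O(2^{-k})$. Also, $x_i$ depends on $a$ only through its $i$-th column.

\begin{lemma}\label{l:count}
For all sufficiently large $k$, and all $a$, $\eta$ and $\tau$ as above, the following hold.
\begin{itemize}
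\item[\rm(i)] We have $|L(x)|\geqslant1/N$ for every $L\in\m L$, and the cell containing $x$ does not depend on $\tau$.
\item[\rm(ii)] If $a_\ell([d])=0$ for all $\ell$, then
\[
\sum_\eta\Bigl(\prod_{v\in\m N}\eta_v\Bigr)\chi\bigl(x(a,\eta,\tau)\bigr)=\kappa\,\ind\{a\text{ is balanced}\},
\]
where $\kappa$ is a non-zero integer that depends only on $d$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $L\in\m L$ as $ct+\sum_vc_vt_v$. Since $L\ne\pm t$, some $c_v$ is non-zero. Call $v$ {\em leading} for $L$ if it has the largest level among the nodes with $c_v\ne0$. By \eqref{point},
\[
NL(x)=c\tau+\sum_\ell\beta^\ell\gamma_\ell,\qquad\gamma_\ell=L(a_\ell)+\sum_{v:\,\ell(v)+1=\ell}c_v\theta_v\eta_v ,
\]
where $L(a_\ell)$ is the value of $L$ at $y=a_\ell$, an integer. Each $\gamma_\ell$ is $O(4^k)$. By the choice of the $\theta_v$, it is either zero or bounded away from zero by a constant depending only on $d$. It is non-zero when $\ell=\ell(v)+1$ for a leading $v$. As $\beta=8^k$, the non-zero $\gamma_\ell$ with the largest $\ell$ dominates the sum for large $k$. This proves (i), together with the following two facts.
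\begin{itemize}
\item[(a)] For fixed $a$, the sign of $L(x)$ depends only on the $\eta_v$ with $v$ leading for $L$.
\item[(b)] Let $v$ be the only leading node, with $c_v=\pm1$. If $L(a_\ell)=0$ for all $\ell>\ell(v)$, then $L(x)$ has the sign of $c_v\eta_v$. Otherwise its sign does not depend on $\eta$, because $\theta_v<1$.
\end{itemize}

To prove (ii), we compute the contribution of one parity-preserving $\sigma$ to the sum. Suppose that it is non-zero. By (a), every $v\in\m N$ is then leading for $y(P_j)$ for some $j<d$. For this $j$, the form $y(P_j)$ is a combination of $t$ and of the $t_u$ with $\ell(u)\leqslant\ell(v)$. So $P_j$ is a union of nodes of level $\ell(v)+1$ and leaves of smaller level. The coefficient of $t_v$ in $y(P_j)$ is then
\[
\ind\{v'\subseteq P_j\}-\ind\{v''\subseteq P_j\}.
\]
It is non-zero, so $P_j$ contains one child of $v$ and is disjoint from the other. By induction from the root, every node occupies consecutive positions in the sequence $\sigma(1),\dots,\sigma(d)$. Call such a permutation {\em compatible}.

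Now let $\sigma$ be compatible and parity-preserving. Its proper prefixes correspond one-to-one to the internal nodes: the prefix $P(v)$ ends between the two children of $v$. It is the union of the child that comes first and of some children of proper ancestors of $v$. Hence $v$ is the only leading node for $y(P(v))$. We have $c_v=1$ if $v'$ comes first, and $c_v=-1$ otherwise.

By (b), the sum over $\eta$ factorises. It vanishes unless
\begin{equation}\label{tests}
a_\ell(P(v))=0\qquad\text{for all }v\in\m N\text{ and }\ell>\ell(v),
\end{equation}
and in that case it equals
\begin{equation}\label{signs}
\prod_{v\in\m N}(-1)^{|P(v)|+1}c_v .
\end{equation}

Condition \eqref{tests} holds if and only if $a$ is balanced. Indeed, $P(v)$ is a disjoint union of nodes of level at most $\ell(v)+1$, so balance implies \eqref{tests}. Conversely, every node $u$ is the difference of two sets, each of which is empty, or $[d]$, or $P(v)$ for a proper ancestor $v$ of $u$. So \eqref{tests} and the hypothesis of (ii) imply balance.

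It remains to show that the signs \eqref{signs} do not cancel. Let $i$ be the first element of $v'$. Since $v'$ has odd length, most of its elements have the parity of $i$. As $\sigma$ preserves parity, both the first and the last position occupied by $v'$ have the parity of $i$. If $v'$ comes first, then $|P(v)|\equiv i$ and $c_v=1$. If $v''$ comes first, then $|P(v)|\equiv i-1$ and $c_v=-1$. In both cases the factor of $v$ in \eqref{signs} is $(-1)^{i+1}$. Thus all compatible parity-preserving permutations contribute the same sign. The identity is one of them, so $\kappa\ne0$.
\end{proof}

\subsection{The lower bound}
\begin{proof}[Proof of Theorems~\ref{th:stat} and~\ref{th:trans}]
Suppose that $Q$ has a closed formula of depth $\Delta$, dimension $q$ and slope $\lambda$. We show that \eqref{main} holds.

{\em Encoding the strings.} Concatenate the row strings $\xi_i$ in the order of $i$, and do the same for the column strings. Let $k_+$ and $k_-$ be the resulting lengths. For $j\leqslant\min\{k_+,k_-\}$, pair the $j$-th row bit with the $j$-th column bit. Assign each pair to the smallest node that contains the indices of both its strings.

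A pair assigned to $v$ straddles the boundary between $v'$ and $v''$. The numbers of row bits and of column bits to the left of this boundary differ by at most $\sqrt2k+d$. So for large $k$ at most $2k$ pairs are assigned to $v$. Give them distinct numbers from $\{0,\dots,2k-1\}$.

For $v\in\m N$ and $i\in v$, put
\[
a_{\ell(v),i}=\operatorname{sgn}(\alpha_i)\sum2^{j}.
\]
The sum runs over the numbers $j$ of those pairs assigned to $v$ that contain a bit of $\xi_i$ equal to one. Set all other entries of $a=a(\xi)$ to zero. Then $|a_{\ell i}|\leqslant4^k$, and the $i$-th column depends only on $\xi_i$.

By the uniqueness of binary expansions, $a_{\ell(v)}(v)=0$ if and only if the two bits agree in each pair assigned to $v$. For $\ell\geqslant\ell(u)$, $a_\ell(u)$ is the sum of $a_\ell(v)$ over the internal nodes $v\subseteq u$ of level $\ell$. Hence $a(\xi)$ is balanced if and only if the bits agree in all pairs. The matrix $\ind\{a(\xi)\text{ is balanced}\}$ therefore contains an identity matrix of order
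\[
D=2^{\min\{k_+,k_-\}}\leqslant2^{2kd}\leqslant N^{d/6}.
\]

{\em Extracting this matrix from the queue.} For $j=0,\dots,d$ let $x^{\eta,j}=x(a(\xi),\eta,1-2j)$, and define the $[d]$-array
\[
Z(\xi)=\sum_\eta\Bigl(\prod_{v\in\m N}\eta_v\Bigr)\sum_{j=0}^d(-1)^j\binom dj\,D^dQ\bigl[h_{x^{\eta,j}_1},\dots,h_{x^{\eta,j}_d}\bigr].
\]
The test functions are defined for large $k$, by Lemma~\ref{l:count}(i) applied to the forms $x_i$. We evaluate $Z$ with Lemma~\ref{l:kernel}.

For fixed $\eta$ and $\omega$, the points $x^{\eta,j}+\omega$ are equally spaced on a segment of length $O(1/N)$. By Lemma~\ref{l:count}(i) and \eqref{omega}, they all lie in the cell of $x^{\eta,0}$. The sum over $j$ is a finite difference of order $d$, so $\Psi_0$ contributes $O(N^{-d})$.

If $a_\ell([d])\ne0$ for some $\ell$, then $|t|\geqslant\beta/(4N)$ on the whole segment. The last term of \eqref{split} is then smooth along the segment and also contributes $O(N^{-d})$. Otherwise $t(x^{\eta,j})=(1-2j)/N$, and by \eqref{omega} only $j=0$ gives $t>0$. In that case Lemma~\ref{l:count}(ii) applies. In both cases
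\begin{equation}\label{Z}
Z(\xi)=\kappa\,\phi_N\,\ind\{a(\xi)\text{ is balanced}\}+O(N^{-d}),\qquad\phi_N=\e\bigl[\phi(1/N+t(\omega))\bigr].
\end{equation}
The argument of $\phi$ lies between $1/(2N)$ and $3/(2N)$. Since $\phi$ vanishes at most to first order at zero, $1/|\phi_N|=O(N)$.

{\em Comparing ranks.} For fixed $\eta$ and $j$, the coordinate $x_i^{\eta,j}$ depends only on $\xi_i$. So each of the boundedly many terms of $Z$ has the deficit $e$ of Lemma~\ref{l:rank}. Hence $Z$ differs entrywise by $O(N^{-d})$ from an array $Z'$ with $\rho(Z')=O(2^{-ke})$.

By \eqref{Z}, $Z'/(\kappa\phi_N)$ has a submatrix of order $D$ that differs entrywise from the identity by $O(N^{1-d})$. As $d\geqslant3$, we have $DN^{1-d}\to0$, and this submatrix is invertible for large $k$. Therefore
\[
\rho(Z')\geqslant2^{-|k_+-k_-|/2}\geqslant2^{-k}.
\]
Letting $k\to\infty$ gives $e\leqslant1$, which is \eqref{main}.

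For $\p[W=0]$ and $\e[W]$ the argument applies to every $m$, while $\Delta$, $q$ and $\lambda$ are fixed. The left-hand side of \eqref{main} grows exponentially in $m$ and the right-hand side linearly. This contradiction proves Theorem~\ref{th:stat}.

For the time-dependent quantities we may take $m=\lfloor\log_3n\rfloor$. If $q$ and $\lambda$ are bounded and $\Delta\leqslant\log_3m$, then taking logarithms in \eqref{main} gives $m/3^\Delta=O(\log m)$. So in all cases $\Delta\geqslant(1-o(1))\log_3m$. The last assertion of Theorem~\ref{th:trans} follows from \eqref{main} and $3^m>n/3$.
\end{proof}

\section{A comparison with Lindley's recursion}\label{s:lindley}
Let $W^L_{n+1}=\max\{0,X_{n+1}+W^L_n\}$ with $W^L_1=0$, and define $W^L$ and $C^L$ as before. The next statement is the classical solution, rewritten to show that it is a closed formula in our sense. The moment condition is imposed only to keep the verification short.

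\begin{proposition}
Assume {\rm(A)} and $\e[e^{2cX}]<1$ for some $c>0$. Then $\p[W^L=0]$, $\e[W^L]$ and, for every $n$, $\p[W^L_{n+1}=0]$ and $\p[C^L>n]$ have closed formulas whose depth, dimension and slope are all at most two.
\end{proposition}

\begin{proof}
Let $\Sigma_j$ be a sum of $j$ independent copies of $X$ under the perturbed law, and put
\[
\Pi_h(r)=\exp\Bigl(-\sum_{j\geqslant1}\frac{r^j}j\,\p[\Sigma_j>0]\Bigr).
\]
The identities of Sparre Andersen and Spitzer \cite{asmussen,spitzer} state that, for $|r|<1$,
\[
\sum_{n\geqslant0}r^n\p[W^L_{n+1}=0]=\frac{\Pi_h(r)}{1-r},\qquad\sum_{n\geqslant0}r^n\p[C^L>n]=\frac1{\Pi_h(r)}.
\]
They also give $\p[W^L=0]=\Pi_h(1)$ and $\e[W^L]=\sum_j\e[\max\{\Sigma_j,0\}]/j$.

Let $\varphi(z)=\e[e^{zX}]$ for $h=0$, and let $\hat h(z)=\int e^{zx}h(x)\,dx$. On the line $\operatorname{Re}z=c$ we have $|\varphi|\leqslant\varphi(c)<1$, and all derivatives of $\varphi$ are bounded. For small $h$ and $|r|\leqslant1$, Laplace inversion gives Pollaczek's formula in the form
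\begin{equation}\label{poll}
\Pi_h(r)=\Pi_0(r)\exp\Bigl(\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}\log\bigl(1-U(r,z)\bigr)\frac{dz}z\Bigr),\qquad U(r,z)=\frac{r\hat h(z)}{1-r\varphi(z)} .
\end{equation}

Put $r=e^{i\vartheta}$ and $z=c+i\tan\theta$. Integration by parts shows that $U$ is smooth on a two-dimensional box and vanishes at $\theta=\pm\pi/2$, and that $\|U\|_j\leqslant c_j\|h\|_{2j}$. So $h\mapsto U$ is a linear step of slope two. The integral in \eqref{poll} is a linear step of slope one on the functions that vanish at $\theta=\pm\pi/2$. The logarithm and the exponential are the two nonlinear steps.

Each of the three probabilities is a bounded linear functional of $\Pi_h$ or $1/\Pi_h$ on the unit circle. Finally, $\e[W^L]$ equals its value at $h=0$ minus $\frac1{2\pi i}\int\log(1-U(1,z))\,z^{-2}\,dz$.
\end{proof}

The effect of the sign can be seen in the last paragraph of the proof of Lemma~\ref{l:count}. For Lindley's recursion, all orderings are counted and all partial sums must be positive. Exchanging the two children of a node then reverses the sign of a contribution, and the contributions cancel in pairs. In \eqref{rec} the same exchange, when parity permits it, also reverses the direction of the inequality, and the contributions add up. So although the alternating queue is the simpler model for phase-type preparation times \cite{vz}, it is strictly the harder one for general distributions. Two remarks describe the limits of this conclusion.

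\begin{remark}
The theorems concern formulas valid on an infinite-dimensional family of distributions, and do not conflict with explicit solutions for special families. They also do not exclude procedures of unbounded depth or dimension. Examples are the iteration proposed in \cite{vz}, Fredholm determinants, and the solution of general differential equations whose coefficients depend on the input.
\end{remark}

\begin{remark}
If $f$ has bounded support, repeated squaring of the kernel of $K$ gives closed formulas for $\p[W_{n+1}=0]$ and $\p[C>n]$ of dimension three, slope one and depth $O(\log n)$. With this dimension and slope, the least possible depth thus lies between the orders $\log\log n$ and $\log n$. We do not know its exact order.
\end{remark}

\end{document}
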